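# Superdiffusion in the Matrix KPZ Equation: from the Planar Limit to a Lower Bound with Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix KPZ equation of Kardar and Zee describes a one-dimensional interface whose height is an $N\times N$ self-adjoint matrix. No exact solution or comparison principle is known for $N\ge2$. We study the stationary two-point function of its slope, for real symmetric and complex Hermitian matrices.

We first prove that this function has a limit as $N\to\infty$, at every time and coupling, determined by the planar diagrams. We then prove that its width is at least $c\,(t/\log t)^{2/3}$ at all large times, and at least $c\,t^{2/3}$ along a sequence of times, with $c$ independent of $N\le\infty$. The width is defined in Fourier space, and its square is at most the absolute second moment in real space. These lower bounds extend to every coupled KPZ equation with a symmetric coupling tensor, in each self-coupled direction. The exponent $2/3$ is the predicted one. Our upper bound is only of order $t^{3/4}$.

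**Keywords:** matrix KPZ equation, coupled Burgers equations, superdiffusion, planar limit, random matrices.

## Introduction

A drop of ink in still water spreads as the square root of time. A bump on a growing front spreads faster, because the local slope carries it sideways. In one dimension, Kardar, Parisi and Zhang [2] predicted a spreading length of order $t^{2/3}$, whatever the details of the growth.

The conclusion of Gautié's thesis [1] proposes to study matrix extensions of the KPZ equation and their universality class. One such extension, with multiplicative noise, has since been found to have integrable structures [4, 5, 6]. We consider the older one cited there, due to Kardar and Zee [3], in which the height itself is a matrix. Kardar and Zee observed that planar diagrams dominate at large $N$, and carried out a one-loop analysis.

Their equation is a system of coupled KPZ equations with a Gaussian stationary state. Such systems are well posed on a ring [7, 8]. Here all the characteristic velocities coincide, so the components cannot be expected to decouple into scalar equations. Simulations of two-component systems of this kind nevertheless show the exponent $2/3$ [9].

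The proofs of this exponent known to us rely on exact solvability or on order-preserving couplings, as for the scalar equation [10], or on comparison with a solvable model [11]. The general tool otherwise is the resolvent method of Landim, Quastel, Salmhofer and Yau [12]. In one dimension it gives a length of at least $t^{5/8}$, in a time-averaged sense [12, 13]. Its refinements are sharp in the critical dimension, where the corrections to diffusion are logarithmic [14]. Following an idea of Prosen [15], Doyon [16] reached the KPZ exponent by projecting the current on quadratic functions of the conserved field, under hypotheses on the correlation functions.

Our goal is a lower bound with exponent $2/3$ that needs no such hypothesis and is uniform in $N$. We also test the current against a nonlinear function of the slow field. The new step is an exact sum rule, which decomposes this static overlap over time scales and bounds the contribution of each scale by the two-point function alone.

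Chapter I defines the model and states the results. Chapter II represents the two-point function as a Stieltjes transform in the coupling constant and constructs the planar limit. Chapter III proves the sum rule and the lower bounds.

## Chapter I. The matrix KPZ equation

We define the equation and its two-point function in section I.1, and state the theorems in section I.2.

### I.1 Definition and properties

#### a) Matrix and coupled equations

Let $\mathbb S$ be the space of $N\times N$ real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices, with scalar product $X\cdot X'=\operatorname{Tr}XX'$. Its dimension is $d=N+\beta N(N-1)/2$. With $\xi$ a space-time white noise valued in $\mathbb S$, the matrix KPZ equation is

$$\partial_t h=\partial_x^2h+\frac{g}{\sqrt N}(\partial_xh)^2+\sqrt2\,\xi .\tag{I.1}$$

More generally, let $\Gamma$ be a fully symmetric trilinear form on $\mathbb R^d$. Write $\Gamma(X,X)$ for the vector with components $\sum_{b,c}\Gamma_{abc}X^bX^c$. We study

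$$\boxed{\ \partial_tu=\partial_x^2u+g\,\partial_x\Gamma(u,u)+\sqrt2\,\partial_x\xi\ }\tag{I.2}$$

with $g>0$. After absorbing a constant in $g$, we always assume that

$$\sum_{b,c}\Big(\sum_av^a\Gamma_{abc}\Big)^2\le|v|^2\qquad\text{for all }v\in\mathbb R^d.\tag{I.3}$$

The slope $u=\partial_xh$ in (I.1) corresponds to $\Gamma(X,X',X'')=N^{-1/2}\operatorname{Re}\operatorname{Tr}(XX'X'')$. In this case the left side of (I.3) is the squared Hilbert–Schmidt norm of $X\mapsto(vX+Xv)/(2\sqrt N)$. In terms of the eigenvalues $v_i$ of $v$, it is at most $\sum_{i,j}(v_i+v_j)^2/(4N)\le|v|^2$, so (I.3) holds.

#### b) Regularization

On a ring of length $L$, set $\hat u_k=L^{-1/2}\int e^{-ikx}u(x)\,dx$. Let $\Pi$ be the projection on the modes $k\in(2\pi/L)\mathbb Z$ with $0<|k|\le M$. We replace (I.2) by the finite-dimensional diffusion

$$\partial_tu=\partial_x^2u+g\,\Pi\partial_x\Gamma(u,u)+\sqrt2\,\Pi\partial_x\xi,\qquad u=\Pi u.\tag{I.4}$$

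At fixed $L$, the limit $M\to\infty$ is the solution constructed in [8]. Our proofs use only (I.4).

The vector field $\Pi\partial_x\Gamma(u,u)$ is divergence free, because the zero mode is absent. It preserves $\int|u|^2$, because $\Gamma(u,u,\partial_xu)$ is a total derivative. Hence (I.4) does not explode, the standard Gaussian measure is invariant, and the time-reversed stationary process solves (I.4) with $-g$. We always take the stationary process.

#### c) Two-point function

Fix a subspace $V\subset\mathbb R^d$ of dimension $r\ge1$, and an orthonormal basis of $\mathbb R^d$ whose first $r$ vectors span $V$. Define

$$S_{L,M}(k,t)=\frac1r\sum_{a\le r}\mathbb E\big[\hat u_k^a(t)\,\overline{\hat u_k^a(0)}\big],\qquad q_{L,M}(k,\lambda;g)=\lambda\int_0^\infty e^{-\lambda t}\big(1-S_{L,M}(k,t)\big)dt .$$

The symmetry $u(x)\to-u(-x)$ makes $S_{L,M}$ real and even in $k$.

The quantity $\delta(t)=\sqrt{1-S_{L,M}(k,t)}$ is a multiple of the $L^2$ norm of an increment of a stationary process. Therefore

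$$|\delta(t+s)-\delta(t)|\le\delta(s).\tag{I.5}$$

Averaging $\delta(t)^2\le2\delta(s)^2+2\delta(t-s)^2$ over $s\in[0,t]$ gives

$$1-S_{L,M}(k,t)\le4e\,q_{L,M}(k,1/t;g).\tag{I.6}$$

Finally, $b^{1/2}u(bx,b^2t)$ solves (I.4) with parameters $L/b$, $bM$ and $b^{1/2}g$. Taking $b=\lambda^{-1/2}$ yields

$$q_{L,M}(k,\lambda;g)=q_{L\sqrt\lambda,\,M/\sqrt\lambda}\big(k/\sqrt\lambda,\,1;\,g\lambda^{-1/4}\big).\tag{I.7}$$

### I.2 Main results

> **Theorem 1 (infinite line and planar limit).**
>
> (a) *Let $\Gamma$ be symmetric and satisfy (I.3). As $L,M\to\infty$ and $k_L\to k\ne0$, the function $S_{L,M}(k_L,t)$ converges to a limit $S(k,t)$, locally uniformly in $t$. There are symmetric probability measures $\mu_y$, $y\neq0$, independent of $g$ and $\lambda$, such that for all $g,\lambda>0$*
> $$\boxed{\ \int_0^\infty e^{-\lambda t}S(k,t)\,dt=\frac1{\lambda+k^2}\int\frac{\mu_{k/\sqrt\lambda}(ds)}{1+g^2s^2/\sqrt\lambda}\ }\tag{I.8}$$
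>
> (b) *For the matrix equation with $\beta\in\{1,2\}$ and $V=\mathbb S$, the function $S(k,t)$ converges as $N\to\infty$, for every $g$ and $k\ne0$, locally uniformly in $t$. The limit satisfies (I.8). Its measures $\mu_y$ are determined by their moments, which are sums of planar diagrams.*

We call this last limit the case $N=\infty$. By scaling, it suffices to study the spreading for $g=1$. We measure it by

$$\sigma(t)^2=\sup_{k\ne0}\frac{2(1-S(k,t))}{k^2},\qquad \mathcal M_\alpha(t)=\int_0^\infty\frac{1-S(k,t)}{k^{1+\alpha}}\,dk\quad(0<\alpha<2).$$

To interpret these quantities, let $C(dx,t)$ be the real-space correlation, whose Fourier transform is $S$. If it is a finite signed measure with a second moment, then

$$\sigma(t)^2\le\int x^2\,|C|(dx,t),\qquad \mathcal M_\alpha(t)=\text{const}(\alpha)\int|x|^\alpha\,C(dx,t).$$

The first relation is an equality when $C\ge0$. This is the case for the scalar equation, where $\sigma(t)\asymp t^{2/3}$ [10].

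> **Theorem 2 (superdiffusion).** *Let $g=1$, and consider either*
>
> (A) *the matrix equation, with $\beta\in\{1,2\}$, $1\le N\le\infty$ and $V=\mathbb S$; or*
>
> (B) *any symmetric $\Gamma$ satisfying (I.3), with $V=\mathbb Rv$ for a unit vector $v$ such that $\Gamma(v,v,v)\ne0$.*
>
> *There are constants $c,t_0>0$ such that*
> $$\boxed{\ c\Big(\frac t{\log t}\Big)^{2/3}\le\sigma(t)\le7\,t^{3/4}\quad\text{for all }t\ge t_0,\qquad\limsup_{t\to\infty}\frac{\sigma(t)}{t^{2/3}}\ge c\ }\tag{I.9}$$
> *For every $\alpha\in(3/2,2)$ there is also $c_\alpha>0$ such that*
> $$\limsup_{t\to\infty}\frac{\mathcal M_\alpha(t)}{t^{2\alpha/3}}\ge c_\alpha,\qquad\mathcal M_\alpha(t)\ge c_\alpha\,t^{7\alpha/6-1}\quad\text{for all }t\ge t_0.\tag{I.10}$$
> *In case (A), the constants do not depend on $N$ or $\beta$. In case (B), they depend on the model only through $|\Gamma(v,v,v)|$.*

Thus, if $\sigma(t)=t^{1/z+o(1)}$, then $4/3\le z\le3/2$, and the right endpoint is the KPZ prediction.

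When $\Gamma\ne0$, case (B) covers almost every direction $v$. It also covers the trace of the matrix equation at each finite $N$.

## Chapter II. From the stochastic equation to the planar limit

This chapter proves Theorem 1 by writing the generator in terms of bosons that split and merge. Such formulas and their basic bounds are standard [8]. The spectral representation adapts that of Avellaneda and Majda [17] for a passive tracer; see also [18].

### II.1 Mapping to bosons

On $L^2$ of the Gaussian measure, let $a_{b,k}=\partial/\partial\hat u_k^b$. Multiplication by $\hat u_k^b$ is then $a_{b,k}^\dagger+a_{b,-k}$. The generator of (I.4) is

$$\mathcal L=-H+gA,\qquad H=\sum_{b,k}k^2a_{b,k}^\dagger a_{b,k},$$

where $A$ is the derivative along $\Pi\partial_x\Gamma(u,u)$. By section I.1, $A$ is antisymmetric.

When $A$ is normally ordered, the term with three annihilation operators vanishes, since $\Gamma$ is symmetric and the three momenta sum to zero. Contractions would require a zero mode. What remains is

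$$A=A_+-A_+^*,\qquad A_+=\frac1{\sqrt L}\sum_{p+p'=k}\ \sum_{b,c,m}ik\,\Gamma_{mbc}\,a_{b,p}^\dagger a_{c,p'}^\dagger a_{m,k}.$$

For $\lambda>0$, set $\Lambda=\lambda+H$, and define on polynomials

$$B=\Lambda^{-1/2}A\Lambda^{-1/2},\qquad B_+=\Lambda^{-1/2}A_+\Lambda^{-1/2}.$$

> **Lemma 3.** *From the $n$-particle space to the $(n+1)$-particle space, $B_+$ has norm at most $n\lambda^{-1/4}$. The part of $B_+$ with $\max(|p|,|p'|,|k|)>M'$ has norm at most $n\sqrt{2/M'}$. Moreover,*
> $$\|\Lambda^{-1/2}A\hat u_k^m\|^2\le k^2/\sqrt\lambda.\tag{II.1}$$

*Proof.* Comparing the sum over $p\ne0$ with an integral gives

$$\theta:=\sup_k\frac1L\sum_{p+p'=k}\frac1{\lambda+p^2+p'^2}\le\frac1{2\sqrt\lambda}.$$

Let $f$ have $n\ge1$ particles and $f'$ have $n+1$. By Cauchy–Schwarz and (I.3),

$$|\langle f',A_+f\rangle|^2\le\Big(\sum_{m,k}k^2\|a_{m,k}f\|^2\Big)\ \theta\sum_{b,c,p,p'}(\lambda+p^2+p'^2)\|a_{b,p}a_{c,p'}f'\|^2 .$$

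The first sum is $\langle f,Hf\rangle$. The second equals

$$\lambda n(n+1)\|f'\|^2+2n\langle f',Hf'\rangle\le2n^2\langle f',\Lambda f'\rangle .$$

The norm is therefore at most $n\sqrt{2\theta}\le n\lambda^{-1/4}$.

If one of the momenta exceeds $M'$, then $p^2+p'^2>M'^2/2$. The same argument applies with $\theta$ replaced by $\frac1\pi\int_0^\infty\min(p^{-2},2/M'^2)\,dp\le1/M'$.

Finally, $A\hat u_k^m=A_+\hat u_k^m$ is a two-particle state. Wick's rule bounds the left side of (II.1) by $2k^2\theta\sum_{b,c}\Gamma_{mbc}^2\le k^2/\sqrt\lambda$. ∎

### II.2 Stieltjes representation

By Lemma 3, every polynomial $f$ satisfies $\|B^jf\|\le C^{j+1}j!$ for some $C$. Nelson's theorem states that a symmetric operator with a dense set of such analytic vectors is essentially self-adjoint [21, Theorem X.39]. The closure of $B$, which we still denote $B$, is therefore skew-adjoint.

Let $R_\lambda=(\lambda-\mathcal L)^{-1}$ be the resolvent of the diffusion. For polynomial $f$, the Appendix justifies the identity

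$$R_\lambda f=\Lambda^{-1/2}(1-gB)^{-1}\Lambda^{-1/2}f.\tag{II.2}$$

In particular,

$$\|R_\lambda f\|\le\lambda^{-1/2}\|\Lambda^{-1/2}f\|.\tag{II.3}$$

Now take $\lambda=1$. Let $\mu_k^{L,M}$ be the spectral measure of $iB$ in the state $\hat u_k^a$, averaged over $a\le r$. Its odd moments vanish, because $B$ changes the particle number by one. By Lemma 3, its even moments satisfy

$$m_{2j}=\frac1r\sum_{a\le r}\|B^j\hat u_k^a\|^2\le4^j(j!)^2,\qquad m_2\le k^2.\tag{II.4}$$

By Carleman's criterion, the measure is determined by its moments, and hence is symmetric. Equation (II.2) gives

$$1-q_{L,M}(k,1;g)=\frac1{1+k^2}\int\frac{\mu_k^{L,M}(ds)}{1+g^2s^2}.\tag{II.5}$$

Combining this with (II.4), (I.7) and (I.6), we obtain

$$0\le q_{L,M}(k,\lambda;g)\le\min\Big(1,\ \frac{k^2}\lambda\Big(1+\frac{g^2}{\sqrt\lambda}\Big)\Big),\qquad1-S_{L,M}(k,t)\le4e\,k^2\big(t+g^2t^{3/2}\big).\tag{II.6}$$

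These bounds are independent of $L$, $M$ and $d$.

### II.3 The infinite line

We prove Theorem 1(a) by showing that each moment converges.

Fix $M'>|k|$, and discard from $B$ the vertices carrying a momentum larger than $M'$. By Lemma 3, this changes $m_{2j}$ by $O_j(M'^{-1/2})$, uniformly in $L$, $M$ and $d$.

Expand the remaining moment using the commutation relations. The result is a finite sum over diagrams with two external legs and $2j$ ordered cubic vertices. Each vertex annihilates a line that is already present, so every diagram is connected and has $j$ loops. Its value is the product of two factors:

- a colour factor, which is the contraction of $2j$ copies of $\Gamma$ along the diagram;
- $L^{-j}$ times a sum over the $j$ loop momenta of a bounded, compactly supported, piecewise continuous function, independent of $\Gamma$.

A diagram in which some line has identically zero momentum is absent for every $L$. In any other diagram, the exclusion of the zero mode only removes finitely many hyperplanes. The second factor is therefore a Riemann sum, and it converges as $L\to\infty$ and $k_L\to k$. Letting $M'\to\infty$ afterwards shows that $m_{2j}$ converges.

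The limiting moments obey (II.4), so $\mu_{k_L}^{L,M}$ converges weakly to a measure $\mu_k$. Since this holds for every sequence $k_L\to k$, the limit is weakly continuous in $k$.

By (II.5) and (I.7), the Laplace transform of $S_{L,M}(k_L,\cdot)$ converges to the right side of (I.8). These functions of $t$ are bounded, and they are equicontinuous by (I.5) and (II.6). Uniqueness of the Laplace transform gives locally uniform convergence. ∎

### II.4 The large matrix-size limit

In the matrix case, only the colour factors depend on $N$. We evaluate them by 't Hooft's counting [19].

For an orthonormal basis $(T_a)$ of $\mathbb S$, the coefficient $\Gamma_{abc}$ is $N^{-1/2}$ times the average of $\operatorname{Tr}T_aT_bT_c$ over the two cyclic orders. Moreover,

$$\sum_a(T_a)_{ij}(T_a)_{kl}=\begin{cases}\delta_{il}\delta_{jk}&\text{if }\beta=2,\\ \frac12(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl})&\text{if }\beta=1.\end{cases}$$

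Since $V=\mathbb S$, the average over $a$ joins the two external legs. This produces a connected graph with $2j$ vertices and $3j$ edges.

Its colour factor is $d^{-1}N^{-j}$ times the average of $N^{\#\text{faces}}$ over the cyclic orders at the vertices and, for $\beta=1$, over the twists of the edges. By Euler's formula, $\#\text{faces}=j+\chi$, where $\chi\le2$ with equality only for the sphere. Since $N^2/d\to2/\beta$, every colour factor converges, and only planar surfaces contribute.

The truncation error of section II.3 is uniform in $N$, so every moment of $\mu_y$ converges. The bounds (II.4) and (II.6) are also uniform, and the end of that section applies unchanged. This proves Theorem 1(b). ∎

The planar perturbation series is thus a Stieltjes series satisfying Carleman's condition. Its diagonal Padé approximants therefore converge at every real coupling [22], so the planar diagrams determine the two-point function at arbitrarily late times.

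## Chapter III. A sum rule and its consequences

We set $g=1$ and denote by $q(k,\lambda)$ the limit of $q_{L,M}$. Section III.1 proves the sum rule. Section III.2 establishes a monotonicity in time, and section III.3 combines the two. The last section gives a perspective on scaling limits.

### III.1 The sum rule

#### a) Effective coupling

Let $X$ be a standard Gaussian vector in $V$. For a 1-Lipschitz map $F:V\to V$, define

$$\gamma=\frac1r\,\mathbb E\Big[F(X)\cdot\big(\Gamma(X,X)-\mathbb E\,\Gamma(X,X)\big)\Big].$$

In case (B), take $F(xv)=\pm|x|v$, with the sign of $\Gamma(v,v,v)$. Then $\gamma=\sqrt{2/\pi}\,|\Gamma(v,v,v)|$.

In case (A) with $N<\infty$, take the matrix absolute value $F(X)=\sqrt{X^2}$. It is 1-Lipschitz. Indeed, if $(x_i,w_i)$ and $(x_j',w_j')$ are the eigenvalues and eigenvectors of $X$ and $X'$, then

$$\operatorname{Tr}\big(F(X)-F(X')\big)^2=\sum_{i,j}\big(|x_i|-|x_j'|\big)^2|\langle w_i,w_j'\rangle|^2\le\operatorname{Tr}(X-X')^2 .$$

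Since $\mathbb EX^2$ is a multiple of the identity,

$$\gamma=\frac{N^2}d\operatorname{Cov}\big(|y|,y^2\big),$$

where $y$ follows the mean spectral law of $X/\sqrt N$. This covariance of two increasing functions of $|y|$ is positive for each $N$. By Wigner's theorem, with convergence of moments, it tends to the positive value given by a semicircle law. Hence $\gamma$ is bounded below by a positive constant independent of $N$ and $\beta$.

#### b) Statement and proof

> **Proposition 4.** *Let $d<\infty$, let $F$ be 1-Lipschitz, and let $0<\kappa\le1$. With $\bar q_\kappa(\lambda)=\kappa^{-1}\int_0^\kappa q(k,\lambda)\,dk$,*
> $$\boxed{\ \frac{\gamma\,\kappa^{3/2}}{3\sqrt\pi}\le\int_0^1\bar q_\kappa(\lambda)\,d\lambda+12\kappa^2\ }\tag{III.1}$$

*Proof.* We work with (I.4), for $M\ge\kappa$ and $L$ large. For $V$-valued observables, write $\langle G,G'\rangle=r^{-1}\mathbb E[G\cdot G']$.

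**Two slow observables.** Let $n$ be the number of modes with $0<|k|\le\kappa$. Define real functions $\rho$ and $\varphi$, supported on these modes, by

$$\hat\rho_k=n^{-1/2},\qquad\hat\varphi_k=-i\operatorname{sgn}(k)\,n^{-1/2}.$$

Both have unit $L^2$ norm, $\rho$ is even and $\varphi$ is odd. With $P_V$ the orthogonal projection on $V$, set

$$X=P_V\int\rho\,u,\qquad Y=P_V\int\varphi\,u .$$

These are independent standard Gaussian vectors in $V$. We abbreviate $F=F(X)$.

**Static overlap.** The equation of motion gives

$$\mathcal LY=P_V\int\varphi''u-P_V\int\varphi'\,\Gamma(u,u).$$

Write $u=\rho X+u^\perp$, where $u^\perp$ is centred and independent of $X$. Given $X$, the first term has mean zero, because $\int\varphi''\rho=0$. The conditional mean of $\int\varphi'\Gamma(u,u)$ is $(\int\varphi'\rho^2)\,\Gamma(X,X)$ plus a constant. Since $\mathbb E\,\mathcal LY=0$, it follows that

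$$-\langle F,\mathcal LY\rangle=\gamma\int\varphi'\rho^2.\tag{III.2}$$

As $L\to\infty$, we have $n\sim\kappa L/\pi$. Summing over triples of the $n$ modes,

$$\int\varphi'\rho^2=\frac1{\sqrt L\,n^{3/2}}\sum_{p+p'=k}|k|\ \longrightarrow\ \Big(\frac\pi\kappa\Big)^{3/2}\int_{-\kappa}^\kappa\frac{|k|(2\kappa-|k|)}{4\pi^2}\,dk=\frac{\kappa^{3/2}}{3\sqrt\pi}.\tag{III.3}$$

**Decomposition over time scales.** Set $Q_\lambda=1-\lambda R_\lambda$. Since $\partial_\lambda R_\lambda=-R_\lambda^2$, we have $\partial_\lambda(\lambda Q_\lambda)=Q_\lambda^2$. In $L^2$, the vector $\lambda Q_\lambda Y$ tends to $0$ as $\lambda\to0$ and to $-\mathcal LY$ as $\lambda\to\infty$. This gives the exact identity

$$\boxed{\ -\langle F,\mathcal LY\rangle=\int_0^\infty\langle Q_\lambda^*F,\,Q_\lambda Y\rangle\,d\lambda\ }\tag{III.4}$$

**Reduction to the two-point function.** For $G\in L^2$, let $\psi=\lambda R_\lambda G$. Then $\langle\psi,Q_\lambda G\rangle=-\lambda^{-1}\langle\psi,\mathcal L\psi\rangle\ge0$. Since $G=\psi+Q_\lambda G$, we obtain

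$$\|Q_\lambda G\|^2\le\langle G,Q_\lambda G\rangle=\frac\lambda{2r}\int_0^\infty e^{-\lambda t}\,\mathbb E|G(u_t)-G(u_0)|^2\,dt.\tag{III.5}$$

The same bound holds for $\|Q_\lambda^*G\|^2$.

By translation invariance, the right side of (III.5) takes the same value for $G=X$ and for $G=Y$, namely

$$\bar q^{L,M}(\lambda)=\frac1n\sum_{0<|k|\le\kappa}q_{L,M}(k,\lambda;1).$$

For $G=F(X)$ it is no larger, because $F$ is 1-Lipschitz. Therefore

$$\|Q_\lambda^*F\|^2\le\bar q^{L,M}(\lambda),\qquad|\langle Q_\lambda^*F,Q_\lambda Y\rangle|\le\bar q^{L,M}(\lambda).\tag{III.6}$$

**Short times.** Let $\lambda\ge1$. By (III.6) and (II.6), $\|Q_\lambda^*F\|\le\sqrt2\,\kappa\lambda^{-1/2}$. By (II.3), (II.1) and the orthogonality of different total momenta,

$$\|Q_\lambda Y\|=\|R_\lambda\mathcal LY\|\le\|R_\lambda HY\|+\|R_\lambda AY\|\le\frac{\kappa^2}\lambda+\frac\kappa{\lambda^{3/4}}\le\frac{2\kappa}{\lambda^{3/4}} .$$

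The range $\lambda\ge1$ thus contributes at most $8\sqrt2\,\kappa^2\le12\kappa^2$ to (III.4).

For $\lambda\le1$ we use (III.6). Letting $L,M\to\infty$, the result follows from (III.2), (III.3), Theorem 1 and bounded convergence. ∎

Inequality (III.1) passes to $N=\infty$ by bounded convergence, with $\gamma$ replaced by its lower bound.

A diffusive correlation would make the right side of (III.1) of order $\kappa^2\log(1/\kappa)$, far below the left side. The reasoning resembles the proof of Onsager's energy criterion [20]: a nonzero cubic flux forbids too much regularity, here in time.

### III.2 Monotonicity in time

The sum rule controls an integral over time scales. To isolate a single time, we use the Stieltjes representation. Define

$$G_\alpha(\lambda)=\lambda\int_0^\infty e^{-\lambda t}\mathcal M_\alpha(t)\,dt=\int_0^\infty\frac{q(k,\lambda)}{k^{1+\alpha}}\,dk,\qquad K_\alpha(\lambda)=\lambda^{\alpha/2}G_\alpha(\lambda).$$

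> **Lemma 5.** *For $0<\alpha<2$, the function $K_\alpha(\lambda)$ is non-increasing and $\sqrt\lambda\,K_\alpha(\lambda)$ is non-decreasing. The function $\mathcal M_\alpha(t)$ is non-decreasing, and*
> $$\mathcal M_\alpha(t)\ge\tfrac15\,t^{\alpha/2}K_\alpha(1/t).\tag{III.7}$$

*Proof.* All these quantities are finite by (II.6), and $\mathcal M_\alpha$ is continuous by dominated convergence. Substituting $k=y\sqrt\lambda$ and using (I.8) gives

$$K_\alpha(\lambda)=\int_0^\infty\frac{dy}{y^{1+\alpha}(1+y^2)}\Big[y^2+\int\frac{s^2}{\sqrt\lambda+s^2}\,\mu_y(ds)\Big].$$

The first two claims can be read from this formula.

The function $\lambda\mapsto(\sqrt\lambda+s^2)^{-1}$ is completely monotone. This property is preserved by positive mixtures and by products, so $G_\alpha=\lambda^{-\alpha/2}K_\alpha$ is completely monotone. By Bernstein's theorem, it is the Laplace transform of a positive measure $\nu$ on $[0,\infty)$. Hence $\mathcal M_\alpha(t)=\nu([0,t])$ for almost every $t$, and $\mathcal M_\alpha$ is non-decreasing by continuity.

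By (I.5), $\mathcal M_\alpha(jt)\le j^2\mathcal M_\alpha(t)$ for every integer $j\ge1$. Together with monotonicity, this gives $\mathcal M_\alpha(st)\le(1+s)^2\mathcal M_\alpha(t)$ for all $s>0$. Integrating against $e^{-s}ds$ yields $G_\alpha(1/t)\le5\mathcal M_\alpha(t)$. ∎

### III.3 Proof of Theorem 2

The upper bound follows from (II.6), which gives $\sigma(t)^2\le16e\,t^{3/2}$ for $t\ge1$.

For the lower bounds, fix $\eta\in(0,1]$ with $\eta\le\gamma/(12\sqrt\pi)$. In case (A), we choose it independent of $N$ and $\beta$. Let

$$\kappa\le(\eta/12)^2,\qquad\lambda_0=\eta\kappa^{3/2}.$$

The left side of (III.1) is at least $4\eta\kappa^{3/2}$. The term $12\kappa^2$ and the integral over $[0,\lambda_0]$ are each at most $\eta\kappa^{3/2}$. Since $\bar q_\kappa\le\kappa^\alpha G_\alpha$, we obtain for every $\alpha\in(0,2)$

$$2\eta\,\kappa^{3/2}\le\kappa^\alpha\int_{\lambda_0}^1G_\alpha(\lambda)\,d\lambda.\tag{III.8}$$

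#### a) The width at every large time

For large $t$, choose

$$\ell=\log t,\qquad\alpha=2-1/\ell,\qquad\kappa=(t\ell^2)^{-2/3}.$$

Then $\lambda_0=\eta/(t\ell^2)\le1/t$. Also $\kappa\ge1/t$, so that $\kappa^\alpha\le e\kappa^2$.

Write $K=K_\alpha(1/t)$. For $\lambda\le1$ we have $G_\alpha(\lambda)\le K_\alpha(\lambda)/\lambda$, and Lemma 5 gives

$$\int_{\lambda_0}^1G_\alpha(\lambda)\,d\lambda\le K\int_{\lambda_0}^{1/t}\frac{d\lambda}{\lambda\sqrt{t\lambda}}+K\int_{1/t}^1\frac{d\lambda}\lambda\le\frac{3K\ell}{\sqrt\eta}.$$

Inserting this in (III.8) shows that

$$K\ge\frac{2\eta^{3/2}}{3e}\Big(\frac t\ell\Big)^{1/3}.$$

By (III.7), $\mathcal M_\alpha(t)\ge tK/(5\sqrt e)$. On the other hand, splitting the integral that defines $\mathcal M_\alpha$ at $k=1$ gives

$$\mathcal M_\alpha(t)\le\tfrac12\,\ell\,\sigma(t)^2+2 .$$

Hence $\sigma(t)^2\ge c^2(t/\ell)^{4/3}$ for $t\ge t_0$, with $c$ and $t_0$ depending only on $\eta$.

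#### b) The bounds without a logarithm

Fix $\alpha\in(3/2,2)$, and suppose that $\mathcal M_\alpha(t)\le D\,t^{2\alpha/3}$ for all large $t$. Then $G_\alpha(\lambda)\le C+2D\lambda^{-2\alpha/3}$ for some constant $C$.

Insert this in (III.8), divide by $\kappa^{3/2}$ and let $\kappa\to0$. We find

$$2\eta\le\frac{2D\,\eta^{1-2\alpha/3}}{2\alpha/3-1},\qquad\text{that is,}\qquad D\ge\Big(\frac{2\alpha}3-1\Big)\eta^{2\alpha/3}.$$

This proves the first bound of (I.10).

Since $1-S\le\min(2,k^2\sigma^2/2)$, we also have $\mathcal M_\alpha(t)\le C_\alpha\,\sigma(t)^\alpha$. Taking $\alpha=7/4$ gives the last bound of (I.9).

#### c) The moments at every large time

Fix $\alpha\in(3/2,2)$ and take $\kappa=(\eta t)^{-2/3}$, so that $\lambda_0=1/t$. By Lemma 5, the integral in (III.8) is at most $2K_\alpha(1/t)/(2-\alpha)$. Thus

$$K_\alpha(1/t)\ge(2-\alpha)\,\eta\,(\eta t)^{2\alpha/3-1}.$$

Inequality (III.7) now gives the second bound of (I.10). ∎

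### III.4 A perspective on scaling limits

The sum rule also shows that, if the predicted upper bound holds, the fluctuations cannot become Gaussian on the KPZ scale. Keep $X$ and $Y$ from Proposition 4, and the even function $F$ of section III.1 a). Set

$$J_{L,M}(t)=\frac1r\,\mathbb E\big[F(X(u_0))\cdot Y(u_t)\big].$$

This correlation vanishes for any centred Gaussian process, by the symmetry $u\to-u$.

> **Corollary 6.** *In case (A) with $N<\infty$, or in case (B), assume that $\sigma(t)=O(t^{2/3})$. Then there is $b>0$ such that, for all small $\kappa$ and $\lambda=b\kappa^{3/2}$,*
> $$\limsup_{L,M\to\infty}\ \lambda\int_0^\infty e^{-\lambda t}J_{L,M}(t)\,dt\le-\frac{2\eta}b .$$

*Proof.* The assumption gives $\bar q_\kappa(\lambda')\le C\kappa^2\lambda'^{-4/3}$ for $\lambda'\le1$. In the limit $L,M\to\infty$, the part of (III.4) above $\lambda$ is therefore at most $3Cb^{-1/3}\kappa^{3/2}+12\kappa^2$. For large $b$ and small $\kappa$, the part below $\lambda$ is then at least $2\eta\kappa^{3/2}$. This part equals $\lambda\langle F,Q_\lambda Y\rangle$, which is $-\lambda^2\int_0^\infty e^{-\lambda t}J_{L,M}(t)\,dt$ because $\langle F,Y\rangle=0$. ∎

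## Conclusion

The stationary two-point function of the Kardar–Zee equation has a planar limit at all times. Its width is at least of KPZ order, uniformly in the matrix size: up to a logarithm at every large time, and without one along a sequence. The proof uses the Gaussian stationary state and the scaling of the equation, with no integrability or comparison principle.

These results do not identify the universality class. The matching upper bound $\sigma(t)=O(t^{2/3})$ remains open. We also do not obtain the KPZ exponent for the one-point variance of the height, which corresponds to $\alpha=1$. For the Green–Kubo coefficient at exactly zero wave number, our bound applies if the real-space correlation is nonnegative, which we do not know for $N\ge2$.

## Appendix. The resolvent formula

We prove (II.2). Let $f$ be a real polynomial and $\psi=R_\lambda f\in L^2$. The adjoint process has coupling $-g$, so

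$$\langle\psi,(\Lambda+gA)p\rangle=\langle f,p\rangle\tag{A.1}$$

for every smooth, compactly supported $p$. By ellipticity, $\psi$ is smooth.

Take $p=\chi^2\psi$, where $\chi$ is a smooth cutoff function of $\int|u|^2$. Since $A\chi=0$, the term containing $A$ vanishes. With $\nabla$ the gradient associated with $H$, we obtain

$$\|\Lambda^{1/2}(\chi\psi)\|^2=\langle f,\chi^2\psi\rangle+\mathbb E\big[\psi^2|\nabla\chi|^2\big].$$

Letting $\chi\uparrow1$ with bounded gradients shows that $w=\Lambda^{1/2}\psi$ belongs to $L^2$. The same cutoffs extend (A.1) to polynomial $p$.

Since $\Lambda^{1/2}$ is a bijection of the polynomials, we have $\langle w,(1+gB)p\rangle=\langle\Lambda^{-1/2}f,p\rangle$ for every polynomial $p$. The polynomials are a core for the skew-adjoint operator $B$. Hence $(1-gB)w=\Lambda^{-1/2}f$, which is (II.2). ∎

## Bibliography

[1] T. Gautié, *Stochastic and Quantum Dynamics of Repulsive Particles: from Random Matrix Theory to Trapped Fermions*, PhD thesis (2021), arXiv:2111.05737.

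[2] M. Kardar, G. Parisi and Y.-C. Zhang, *Dynamic scaling of growing interfaces*, Phys. Rev. Lett. **56** (1986).

[3] M. Kardar and A. Zee, *Matrix generalizations of some dynamic field theories*, Nucl. Phys. B **464** (1996).

[4] J. Arista, E. Bisi and N. O'Connell, *Matrix Whittaker processes*, arXiv:2203.14868.

[5] A. Krajenbrink and P. Le Doussal, *Integrable matrix probabilistic diffusions and the matrix stochastic heat equation*, arXiv:2410.01764.

[6] G. Barraquand and Z. Ouyang, *Stationary inverse-Wishart polymers*, arXiv:2511.14375.

[7] T. Funaki and M. Hoshino, *A coupled KPZ equation, its two types of approximations and existence of global solutions*, J. Funct. Anal. **273** (2017).

[8] M. Gubinelli and N. Perkowski, *The infinitesimal generator of the stochastic Burgers equation*, Probab. Theory Relat. Fields **178** (2020).

[9] D. Roy, A. Dhar, K. Khanin, M. Kulkarni and H. Spohn, *Universality in coupled stochastic Burgers systems with degenerate flux Jacobian*, J. Stat. Mech. (2024).

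[10] M. Balázs, J. Quastel and T. Seppäläinen, *Fluctuation exponent of the KPZ/stochastic Burgers equation*, J. Amer. Math. Soc. **24** (2011).

[11] J. Quastel and B. Valkó, *$t^{1/3}$ superdiffusivity of finite-range asymmetric exclusion processes on $\mathbb Z$*, Commun. Math. Phys. **273** (2007).

[12] C. Landim, J. Quastel, M. Salmhofer and H.-T. Yau, *Superdiffusivity of asymmetric exclusion process in dimensions one and two*, Commun. Math. Phys. **244** (2004).

[13] C. Bernardin and P. Gonçalves, *Anomalous fluctuations for a perturbed Hamiltonian system with exponential interactions*, Commun. Math. Phys. **325** (2014).

[14] G. Cannizzaro, T. Klose and Q. Moulard, *Superdiffusive central limit theorem for a class of driven diffusive systems at the critical dimension*, arXiv:2601.05945.

[15] T. Prosen, *Lower bounds on high-temperature diffusion constants from quadratically extensive almost-conserved operators*, Phys. Rev. E **89** (2014).

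[16] B. Doyon, *Diffusion and superdiffusion from hydrodynamic projections*, J. Stat. Phys. **186** (2022).

[17] M. Avellaneda and A. J. Majda, *An integral representation and bounds on the effective diffusivity in passive advection by laminar and turbulent flows*, Commun. Math. Phys. **138** (1991).

[18] I. Horváth, B. Tóth and B. Vető, *Relaxed sector condition*, Bull. Inst. Math. Acad. Sin. **7** (2012).

[19] G. 't Hooft, *A planar diagram theory for strong interactions*, Nucl. Phys. B **72** (1974).

[20] P. Constantin, W. E and E. S. Titi, *Onsager's conjecture on the energy conservation for solutions of Euler's equation*, Commun. Math. Phys. **165** (1994).

[21] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II*, Academic Press (1975).

[22] G. A. Baker and P. Graves-Morris, *Padé Approximants*, 2nd ed., Cambridge University Press (1996), Chapter 5.
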